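\documentclass[12pt,reqno]{amsproc}
\usepackage{amsmath,amssymb,hyperref}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\Sone{\mathbf S^1}
\def\E{\mathcal E}
\def\T{\mathcal T}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Exceptional phases in the periodic limit]{Exceptional phases in the periodic limit of non-autonomous Lagrangian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an autonomous Tonelli Lagrangian, the closed graph of the differential of the Lax-Oleinik evolution converges in the Hausdorff distance. For smooth Tonelli Lagrangians that are periodic or asymptotically periodic in time, we determine the possible sets of phases at which this convergence fails. If the normalized evolution converges uniformly along integer times, the set is countable, and every countable subset of the circle occurs on the three-dimensional torus. If the Aubry set of the limit Lagrangian is one hyperbolic orbit of period one, the sets that occur are exactly the countable sets of box dimension zero. Each of these is produced by a mechanical Lagrangian on the circle with zero initial datum. Finally, no phase is exceptional for a Kuramoto type model with zero natural frequencies in which a single, positive, coupling survives in the limit.
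\end{abstract}

\maketitle

\section{Introduction}

Our aim is to find out to what extent the geometric convergence of the Lax-Oleinik evolution holds at a fixed phase when the Lagrangian is asymptotically periodic in time. We show that it can fail, and we characterize the sets of phases at which it does.

No such failure occurs for autonomous systems. Let $M$ be a closed connected manifold. For a Lipschitz function $f:M\to\R$, let $\Gamma(f)\subset T^*M$ be the adherence (that is, the closure) of the graph of $df$. If $T_t$ is the Lax-Oleinik semigroup of an autonomous Tonelli Lagrangian with critical value zero, then $T_t\varphi$ converges uniformly to a weak KAM solution $w$ for each $\varphi\in C(M,\R)$, by a theorem of Fathi \cite{Fat}. Arnaud \cite{Arn} proved that
\begin{equation}\label{arnaud}
\lim_{t\to\infty}d_H\big(\Gamma(T_t\varphi),\Gamma(w)\big)=0,
\end{equation}
where $d_H$ is the Hausdorff distance. See \cite{AS} for extensions.

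Danesi, Mendico, Tao and Wang \cite{DMTW} consider a time-dependent Tonelli Lagrangian $L_1$ such that
\begin{equation}\label{conv}
\lim_{n\to\infty}L_1(x,v,t+n)=L(x,v,t)\quad\text{in $C^2$ on compact sets},
\end{equation}
where $L$ is a $1$-periodic Tonelli Lagrangian. As in their work, all Lagrangians are of class $C^\infty$ and the critical value of $L$ is taken to be zero. They study the normalized operators
\[
\T_t\varphi=T^1_t\varphi-\min_MT^1_t\varphi,\qquad
T^1_t\varphi(x)=\inf_{\gamma(t)=x}\Big\{\varphi(\gamma(0))+\int_0^tL_1(\gamma,\dot\gamma,s)\,ds\Big\},
\]
when the convergence in \eqref{conv} is exponential and the Aubry set of $L$ is a hyperbolic periodic orbit. We need no rate in \eqref{conv}, and we use the second hypothesis in the following form:
\begin{itemize}
\item[(H)] the Aubry set of $L$ is a single hyperbolic orbit of period one.
\end{itemize}

The counterparts of \eqref{arnaud} in \cite[Theorems 1.1 and 3.1]{DMTW} concern adherences in $T^*(M\times\Sone)$, where $\Sone=\R/\Z$. There a point of one graph may be approximated by points of the other graph lying over a different time. We ask whether the time can be frozen, as it is in \eqref{arnaud}.

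Suppose that $\T_n\varphi$ converges uniformly as $n\to\infty$. The limit is then $w(\cdot,0)$ for a $1$-periodic weak KAM solution $w$ of $L$. We call the phase $[t]=t\bmod1$ \emph{exceptional} if
\begin{equation}\label{dist}
d_H\big(\Gamma(\T_{n+t}\varphi),\Gamma(w(\cdot,t))\big)
\end{equation}
does not tend to zero as $n\to\infty$, and we write $\E(L_1,\varphi)\subset\Sone$ for the set of exceptional phases. Recall that a subset of $\Sone$ has \emph{box dimension zero} if, for each $\alpha>0$, it can be covered by $O(\delta^{-\alpha})$ intervals of length $\delta$ as $\delta\to0$. Countable sets may be finite or empty.

\medskip

Our main result describes the exceptional sets under (H).

\begin{theorem}\label{main}
The following hold.
\begin{itemize}
\item[($i$)] Let $L$ satisfy {\rm(H)}. There is a countable set $J\subset\Sone$ of box dimension zero such that, for every $L_1$ satisfying \eqref{conv} and every $\varphi\in C(M,\R)$, the sequence $\T_n\varphi$ converges uniformly and $\E(L_1,\varphi)\subset J$. If $M$ and $L$ are real analytic, then $J$ is finite.
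\item[($ii$)] Let $E\subset\Sone$ be countable and of box dimension zero, and let $d\geq1$. On a flat torus of dimension $d$ there is a $C^\infty$ potential $V(x,t)$, $1$-periodic in $t$, such that $L=\frac12|v|^2-V$ satisfies {\rm(H)} and
\[
\E(L,0)=E.
\]
\end{itemize}
\end{theorem}

Without hyperbolicity, only the countability remains.

\begin{theorem}\label{general}
The following hold.
\begin{itemize}
\item[($i$)] If \eqref{conv} holds and $\T_n\varphi$ converges uniformly, then $\E(L_1,\varphi)$ is countable. It is empty if $L$ is autonomous.
\item[($ii$)] Let $E\subset\Sone$ be countable. On the three-dimensional torus there are a $1$-periodic Tonelli Lagrangian $L$ and a Lipschitz function $\varphi$ such that, for $L_1=L$, the sequence $\T_n\varphi$ converges uniformly and $\E(L,\varphi)=E$.
\end{itemize}
\end{theorem}

In both families of examples the Lagrangian is exactly periodic, and at each phase of $E$ the distance \eqref{dist} stays bounded away from zero. Under (H), the set $\{2^{-k}:k\geq1\}$ is an exceptional set, whereas $\{1/k:k\geq2\}$ is not contained in any. Without (H), the graphs may converge at the irrational phases and at no others. We do not know whether the dimension in Theorem \ref{general}($ii$) can be lowered.

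The mechanism is easy to describe. When a pencil of characteristics of $w$ falls into a shock all at once, a piece of the graph disappears, and an approximating solution that is slightly late still carries part of it. A characteristic is lost only once, which leads to countability. Under (H), we show that the times of these losses are critical values of finitely many smooth functions, and Yomdin's quantitative Sard theorem \cite{Yom} applies. In the examples we prescribe the time at which each characteristic reaches a shock, and then read off the potential from the equation.

We are not aware of an earlier study of these exceptional sets. For periodic Lagrangians the functions $T_n\varphi$ need not converge \cite{FM}, which led Wang and Yan \cite{WY} to introduce modified operators. Rates of uniform convergence for hyperbolic Aubry sets are given in \cite{SM,CZ}. Arnaud and Zavidovique \cite[Proposition 2.2]{AZ} show that, on the circle, the fibrewise convex hulls of the graphs converge along every uniformly convergent equi-semiconcave sequence. Our examples show that the convex hull cannot be omitted, even along an orbit of the Lax-Oleinik operator.

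Several of our tools come from elsewhere. The monotonicity of the set of surviving characteristics is used in \cite{BDR} to prove SBV regularity outside countably many times. Sard theorems for distance functions are proved in \cite{IT,Rif}, and the reduction of nonsmooth critical values to smooth ones through convex combinations appears in \cite{BDDR}. Sets of critical values of smooth functions of one variable are characterized in \cite{BN}.

Lastly, we turn to the Kuramoto type model of \cite{DMTW}. If the natural frequencies vanish and only one coupling, a positive one, survives in the limit, then the graphs converge at every phase (Theorem \ref{kuramoto}).

\subsection*{Organization of the paper}
Section \ref{s2} collects the facts from weak KAM theory that we use. Section \ref{s3} relates exceptional phases to the jumps of the limit graph. Theorems \ref{main} and \ref{general} are proved in Sections \ref{s4} and \ref{s5}, and Section \ref{s6} treats the oscillators.

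\section{On weak KAM theory}\label{s2}

A Tonelli Lagrangian is a $C^\infty$ function $L:TM\times\R\to\R$ which has positive definite Hessian in $v$, is uniformly superlinear in $v$, and has a complete Euler-Lagrange flow. We denote by $H$ its Hamiltonian, by $\Phi_s^t$ the Hamiltonian flow from time $s$ to time $t$, and by $F_{s,t}(y,x)$ the least action of a curve from $y$ at time $s$ to $x$ at time $t$. We put $d=\dim M$.

\subsection{Solutions and calibrated curves}

A \emph{solution} on a time interval $I$ is a continuous function $u:M\times I\to\R$ such that
\[
u(x,t)=\min_{y\in M}\{u(y,s)+F_{s,t}(y,x)\}\qquad(s<t\text{ in }I).
\]
These are the viscosity solutions of
\begin{equation}\label{HJ}
\partial_tu+H(x,d_xu,t)=0.
\end{equation}
A curve is \emph{calibrated} if its action on each compact interval equals the increment of $u$ along it. We use the following standard facts; see \cite{Ber2,CS,CIS,Mat}.

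\begin{itemize}
\item[(P1)] Solutions are locally semiconcave for $t>\inf I$. A locally semiconcave function satisfying \eqref{HJ} almost everywhere is a solution. Calibrated curves are minimizing extremals. At least one ends at each point $(x,t)$ with $t>\inf I$, and each extends to a calibrated curve on $I\cap(-\infty,t]$.
\item[(P2)] Let $\gamma$ be calibrated on $[a,b]$. Its momentum at time $b$ is a superdifferential of $u(\cdot,b)$. For $a<t<b$, the function $u$ is differentiable at $(\gamma(t),t)$, and $u(\cdot,t)$ is touched from below at $\gamma(t)$ by a $C^2$ function.
\item[(P3)] Let $L$ be periodic and $R>0$. If $t-s>0$ is small enough, every extremal on $[s,t]$ of speed at most $R$ is the unique minimizer between its ends. Moreover, where $\operatorname{dist}(y,x)<R(t-s)$, the function $F_{s,t}(y,x)$ is smooth and solves \eqref{HJ} in $(x,t)$, and the minimizer has initial momentum $-\partial_yF_{s,t}$ and final momentum $\partial_xF_{s,t}$.
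\end{itemize}

For $t$ in the interior of $I$, put $\Gamma_t(u)=\Gamma(u(\cdot,t))$. Let $K_t(u)\subset T^*M$ be the set of final positions and momenta of the calibrated curves ending at time $t$. It is compact, by Lemma \ref{compact} below. By (P1) and (P2),
\begin{equation}\label{nested}
\Phi_t^s\big(K_t(u)\big)\subset\Gamma_s(u)\subset K_s(u)\qquad(s<t).
\end{equation}
The same facts show that $K_t(u)$ is the set of limits of $(x_k,d_xu(x_k,t_k))$ along points of differentiability of $u$ with $t_k\to t$. Thus $K_t(u)$ is the section at time $t$ of the space-time adherence of \cite{DMTW}, with the energy coordinate omitted.

\begin{lemma}\label{compact}
Let $L_n$ and $L$ be Tonelli Lagrangians with $L_n\to L$ in $C^2$ on compact sets. Fix $\varepsilon>0$ and a compact interval $I$, and consider intervals $[s,t]\subset I$ with $t-s\geq\varepsilon$. For large $n$, the minimizers of $L_n$ on such intervals have uniformly bounded speed and acceleration, and $F^{L_n}_{s,t}\to F_{s,t}$ uniformly.
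\end{lemma}

\begin{proof}
Choose $R$ with $L(x,v,t)-L(x,0,t)\geq2R$ for $|v|=R$ and $t\in I$. By convexity, $L_n\geq|v|-C$ over $I$ for large $n$. Comparison with a geodesic shows that each minimizer has bounded speed at some time. The Euler-Lagrange vector fields of $L_n$ converge locally uniformly to that of $L$, which is smooth and complete. Hence speed and acceleration are bounded throughout. The convergence of the actions follows by testing each Lagrangian on the minimizers of the other.
\end{proof}

\subsection{Weak KAM solutions}

Let $L$ be $1$-periodic with critical value zero. A \emph{weak KAM solution} is a $1$-periodic solution. Equivalently, it is a $1$-periodic Lipschitz function which is a subsolution of \eqref{HJ} almost everywhere and such that each point $(x,t)$ is the end of a curve calibrated on $(-\infty,t]$. The Aubry set is the nonempty set of orbits that are calibrated on $\R$ by every weak KAM solution. The Peierls barrier $h=\liminf_kF_{0,k}$ satisfies
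\[
h(y,x)=\min_{z\in\mathcal A}\{h(y,z)+h(z,x)\},
\]
where $\mathcal A=\{z:h(z,z)=0\}$ is the projected Aubry set at time zero. The Aubry set is a \emph{single static class} if $h(z,z')+h(z',z)=0$ for all $z,z'\in\mathcal A$. We refer to \cite{Ber1,Ber2,CIS}.

Assume \eqref{conv} and suppose that $\T_n\varphi$ converges uniformly. By Lemma \ref{compact}, the functions
\begin{equation}\label{un}
u_n(x,t)=T^1_{n+t}\varphi(x)-\min_MT^1_n\varphi
\end{equation}
converge locally uniformly for $t>0$ to the solution $w$ with initial datum $\lim\T_n\varphi$. The difference $w(\cdot,1)-w(\cdot,0)$ is constant, and it vanishes because the critical value is zero. So $w$ is a weak KAM solution.

\begin{lemma}\label{limit}
Assume \eqref{conv}, and suppose that the Aubry set of $L$ is a single static class containing an orbit of period one. Then the weak KAM solution is unique up to constants, and $\T_n\varphi$ converges uniformly for every $\varphi\in C(M,\R)$.
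\end{lemma}

\begin{proof}
Let $x_*$ be the position of that orbit at time zero. Then $F_{0,1}(x_*,x_*)=0$ and $h(y,x)=h(y,x_*)+h(x_*,x)$. Inserting loops at $x_*$, as in \cite{Ber1}, gives $\limsup_kF_{0,k}\leq h$. The functions $F_{0,k}$ are equi-Lipschitz, so $\varepsilon_k=\|F_{0,k}-h\|_\infty\to0$. Up to a constant, $\T_{n+k}\varphi$ equals $\min_y\{\T_n\varphi(y)+F^{L_1}_{n,n+k}(y,\cdot)\}$. Lemma \ref{compact} therefore gives
\[
\limsup_{n\to\infty}\operatorname{osc}\big(\T_{n+k}\varphi-h(x_*,\cdot)\big)\leq2\varepsilon_k
\]
for each $k$. Hence $\T_n\varphi\to h(x_*,\cdot)-\min h(x_*,\cdot)$. Uniqueness follows by taking $L_1=L$ and $\varphi=w(\cdot,0)$ for an arbitrary weak KAM solution $w$.
\end{proof}

\section{Convergence of adherences at a fixed phase}\label{s3}

For a weak KAM solution $w$ of $L$, define its set of \emph{jumps} by
\[
J(w)=\{[t]\in\Sone:\ \Gamma_t(w)\neq K_t(w)\}.
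\]
These are exactly the phases at which some evolution converging to $w$ is exceptional.

\begin{theorem}\label{jumps}
Let $w$ be a weak KAM solution of $L$.
\begin{itemize}
\item[($i$)] The set $J(w)$ is countable. It is empty if $L$ is autonomous.
\item[($ii$)] If \eqref{conv} holds and $\T_n\varphi$ converges uniformly to $w(\cdot,0)$ plus a constant, then $\E(L_1,\varphi)\subset J(w)$.
\item[($iii$)] There are $L_1$ and $\varphi$ as in {\rm($ii$)}, with faster than exponential convergence in \eqref{conv}, such that $\Gamma(\T_{n+t}\varphi)$ has no limit for any $[t]\in J(w)$.
\end{itemize}
\end{theorem}

\subsection{Preliminary lemmas}

The first lemma is the compactness argument behind the results of \cite{Arn,AS,DMTW}.

\begin{lemma}\label{semi}
Let $L_n\to L$ be as in Lemma \ref{compact}. Let $u_n$ be solutions for $L_n$ on an open interval $I$, converging locally uniformly to a solution $u$ for $L$, and let $t_n\to t\in I$. Then the sets $K_{t_n}(u_n)$ eventually lie in a fixed compact set, and all their cluster points belong to $K_t(u)$. Moreover, every point of $\Gamma_t(u)$ is a limit of points of $\Gamma_{t_n}(u_n)$.
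\end{lemma}

\begin{proof}
By (P1) and Lemma \ref{compact}, calibrated curves of $u_n$ ending at time $t_n$ have subsequences converging in $C^1$. The calibration identity passes to the limit, which proves the first assertion.

Let $u(\cdot,t)$ be differentiable at $x$. By (P2), the only point of $K_t(u)$ over $x$ is $(x,d_xu(x,t))$. Each $\Gamma_{t_n}(u_n)$ has a point over $x$, and by the first assertion these points converge to $(x,d_xu(x,t))$. Such limits are dense in $\Gamma_t(u)$, and the second assertion follows.
\end{proof}

\begin{lemma}\label{sides}
Let $u$ be a solution on an open interval containing $t$. In the Hausdorff distance, both $\Gamma_s(u)$ and $K_s(u)$ tend to $K_t(u)$ as $s\uparrow t$, and both tend to $\Gamma_t(u)$ as $s\downarrow t$. Here $s\neq t$.
\end{lemma}

\begin{proof}
We use Lemma \ref{semi} with $u_n=u$. For $s<t$, both sets contain $\Phi_t^s(K_t(u))$ by \eqref{nested}, and their cluster points lie in $K_t(u)$. For $s>t$, both are contained in $\Phi_t^s(\Gamma_t(u))$ by \eqref{nested}, and they approximate each point of $\Gamma_t(u)$.
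\end{proof}

\subsection{Proof of Theorem \ref{jumps}}

By Lemma \ref{sides}, the map $t\mapsto\Gamma_t(w)$ has one-sided limits everywhere, and $J(w)$ is its set of discontinuities. Jumps of size at least $\varepsilon>0$ cannot accumulate, so $J(w)$ is countable. If $L$ is autonomous, then $w$ does not depend on $t$, by \cite{Fat}, and the map is constant. This proves ($i$).

For ($ii$), represent the phase by some $t>0$ and apply Lemma \ref{semi} to \eqref{un} with $t_n=t$.

For ($iii$), consider the diffeomorphism $\vartheta(t)=t+\frac12e^{-t^2}\sin t$ of $\R$, and put
\[
L_1(x,v,t)=\vartheta'(t)\,L\big(x,v/\vartheta'(t),\vartheta(t)\big),\qquad\varphi=w(\cdot,0).
\]
Then $L_1$ is Tonelli and satisfies \eqref{conv} faster than any exponential. Changing time in the action gives $T^1_t\varphi=w(\cdot,\vartheta(t))$. For each $t$, the sequence $\vartheta(n+t)-n$ tends to $t$ and lies infinitely often on each side of $t$. By Lemma \ref{sides}, both $\Gamma_t(w)$ and $K_t(w)$ are cluster points of $\Gamma(\T_{n+t}\varphi)$. \qed

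\section{Proof of Theorem \ref{main}}\label{s4}

\subsection{The jumps have box dimension zero}

In this subsection $L$ satisfies (H), and $w$ is its weak KAM solution, unique up to constants by Lemma \ref{limit}.

\begin{lemma}\label{smooth}
If $\gamma$ is calibrated on $(-\infty,t_0]$ and $s<t_0$, then $w(\cdot,s)$ is $C^\infty$ near $\gamma(s)$. It is analytic there if $M$ and $L$ are analytic.
\end{lemma}

\begin{proof}
Let $\Phi=\Phi_s^{s+1}$ and $K=K_s(w)$. By \eqref{nested}, the compact sets $\Phi^{-k}(K)$ decrease. Their intersection consists of points whose whole orbit is calibrated. Since $w$ is unique, it is the hyperbolic fixed point of $\Phi$ given by (H). For large $k$, the set $\Phi^{-k}(K)$ and all its backward iterates are close to this point, so $\Phi^{-k}(K)$ lies in the local unstable manifold. Hence $K$ is contained in an embedded $C^\infty$ open disc $\Lambda$ of dimension $d$.

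Work in a chart. Put $f=w(\cdot,s)$, and let $(y_0,p_0)$ be the position and momentum of $\gamma$ at time $s$. By (P1) and (P2),
\[
|f(y)-f(y_0)-p_0\cdot(y-y_0)|\leq C|y-y_0|^2.
\]
If $(y,p)\in K$, then also $f(y')\leq f(y)+p\cdot(y'-y)+C|y'-y|^2$. Taking $y'-y$ of length $|y-y_0|$ in the direction of $p_0-p$, we get
\begin{equation}\label{cone}
|p-p_0|\leq6C|y-y_0|.
\end{equation}
The set $K$ has a point over every $y$. Passing to the limit in difference quotients, we see from \eqref{cone} that the tangent space of $\Lambda$ at $(y_0,p_0)$ projects onto $\R^d$. So near this point $\Lambda$ is the graph of a smooth map. By \eqref{cone}, that map equals $df$ almost everywhere near $y_0$, and $f$ is smooth there. In the analytic case $\Lambda$ is analytic, and hence so is $f$.
\end{proof}

We recall Yomdin's theorem \cite{Yom}: if a real function on a manifold of dimension $m$ is of class $C^k$, then its values at the critical points lying in a given compact set form a set of upper box dimension at most $m/k$. For a $C^\infty$ function this dimension is zero. For an analytic function the set is finite \cite{SS}.

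\begin{proposition}\label{zero}
The set $J(w)$ has box dimension zero. It is finite if $M$ and $L$ are analytic.
\end{proposition}

\begin{proof}
Fix $t_0$ and $(x_0,p_0)\in K_{t_0}(w)$. By compactness, it suffices to treat the times $t$ near $t_0$ at which $K_t(w)\setminus\Gamma_t(w)$ has a point near $(x_0,p_0)$.

\smallskip
\noindent\textbf{Step 1.} We first describe $K_t(w)$ by a family of inequalities. Work in a chart centred at $x_0$, with its Euclidean norm. Let $R$ exceed the speed of every calibrated curve. Fix $s<t_0$ and put $\varrho=R(t_0-s)$. We take $s$ so close to $t_0$ that (P3) applies to $F_{s,t}(z,x)$ for $|z|<4\varrho$ and $(x,t)$ near $(x_0,t_0)$.

The positions at time $s$ of the calibrated curves ending at $(x_0,t_0)$ form a compact set. By Lemma \ref{smooth}, it has a compact neighbourhood $Z\subset\{|z|<\varrho\}$ near which $w(\cdot,s)$ is smooth. Choose $\psi\in C^\infty(M)$ with $\psi\geq w(\cdot,s)$ and with equality near $Z$. By Lemma \ref{semi}, every calibrated curve ending near $(x_0,t_0)$ is in $Z$ at time $s$.

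Let $y_0$ be the base point of $\Phi_{t_0}^s(x_0,p_0)$. For $(y,t)$ in a small open neighbourhood $\mathcal O$ of $(y_0,t_0)$, so that $y\in Z$, put
\begin{gather*}
(X,P)=(X,P)(y,t)=\Phi_s^t(y,d\psi(y)),\\
D(y,z,t)=\psi(z)+F_{s,t}(z,X)-\psi(y)-F_{s,t}(y,X).
\end{gather*}
By (P2), for $t$ near $t_0$ each point of $K_t(w)$ near $(x_0,p_0)$ has the form $(X,P)(y,t)$ with $y$ near $y_0$. By (P3), the extremal issued from $(y,d\psi(y))$ realizes $F_{s,t}(y,X)$. We claim that
\begin{equation}\label{alive}
(X,P)(y,t)\in K_t(w)\iff D(y,z,t)\geq0\ \text{ whenever }|z-y|\leq2\varrho.
\end{equation}
If this extremal is calibrated, then $\psi(y)+F_{s,t}(y,X)=w(X,t)$. So $D\geq0$, and $D(y,z,t)=0$ forces $z\in Z$. Conversely, take for $z\in Z$ the position at time $s$ of a calibrated curve ending at $(X,t)$. Then $D(y,z,t)\geq0$ reads $w(y,s)+F_{s,t}(y,X)\leq w(X,t)$, so the extremal is calibrated.

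\smallskip
\noindent\textbf{Step 2.} We now remove the trivial zero of $D$ at $z=y$. By (P3), both $D$ and $\partial_zD$ vanish there. Put $q=\partial_xF_{s,t}(z,X)$, and note that $q=P$ when $z=y$. Since $F$ solves \eqref{HJ} and $\partial_tX=\partial_pH(X,P,t)$,
\[
\partial_tD=-\big[H(X,q,t)-H(X,P,t)-\partial_pH(X,P,t)\cdot(q-P)\big].
\]
The points $z$ and $y$ are the base points of $\Phi_t^s(X,q)$ and $\Phi_t^s(X,P)$, so $|z-y|\leq C|q-P|$. As $\partial_p^2H$ is positive definite, we obtain $\partial_tD\leq-c|z-y|^2$ for some $c>0$.

For $\zeta=(r,\omega)$ in $Q=[-2\varrho,2\varrho]\times S^{d-1}$, define
\[
g(y,\zeta,t)=\int_0^1(1-\sigma)\,\partial_z^2D(y,y+\sigma r\omega,t)[\omega,\omega]\,d\sigma.
\]
This function is smooth, and it equals $D(y,y+r\omega,t)/r^2$ for $r\neq0$. Therefore
\begin{equation}\label{decr}
\partial_tg\leq-c,
\end{equation}
and the right side of \eqref{alive} says that $g(y,\cdot,t)\geq0$ on $Q$.

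\smallskip
\noindent\textbf{Step 3.} Suppose that $(X,P)(y,t)\in K_t(w)\setminus\Gamma_t(w)$, and let $A$ be the zero set of $g(y,\cdot,t)$ in $Q$. We claim that
\begin{equation}\label{hull}
0\in\operatorname{conv}\{\partial_yg(y,\zeta,t):\zeta\in A\}.
\end{equation}
Otherwise there is a vector $e$ with $\partial_yg\cdot e>0$ on the compact, possibly empty, set $A$. Then $g(y+\delta e,\cdot,t)>0$ on $Q$ for all small $\delta>0$. For each such $\delta$, this inequality persists at some time $t'>t$. By \eqref{alive} and \eqref{nested}, we get $(X,P)(y+\delta e,t)\in\Gamma_t(w)$. Letting $\delta\to0$ gives a contradiction.

By \eqref{hull} and Carath\'eodory's theorem, there are $\zeta_0,\dots,\zeta_d\in A$ and $\lambda\in S^d$ with $\sum_i\lambda_i^2\,\partial_yg(y,\zeta_i,t)=0$. By Step 1, each $\zeta_i=(r_i,\omega_i)$ satisfies $y+r_i\omega_i\in Z$, so $|r_i|<2\varrho$. Consider the function
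\[
\Psi(y,t,\zeta_0,\dots,\zeta_d,\lambda)=\sum_{i=0}^d\lambda_i^2\,g(y,\zeta_i,t)
\quad\text{on }\ \mathcal O\times(\operatorname{int}Q)^{d+1}\times S^d.
\]
By \eqref{decr}, its zero set $\mathcal N$ is a smooth hypersurface. The point just found lies on $\mathcal N$, and $\partial_y\Psi=0$ there. The derivatives in $\zeta_i$ vanish because $\zeta_i$ is an interior minimum of $g(y,\cdot,t)$. The derivative in $\lambda$ vanishes because $g(y,\zeta_i,t)=0$ for all $i$. Hence this point is a critical point of the coordinate function $t$ restricted to $\mathcal N$.

When $(y,t)$ stays in a compact neighbourhood of $(y_0,t_0)$, the conditions $y+r_i\omega_i\in Z$ confine these critical points to a compact subset of $\mathcal N$. Yomdin's theorem gives the first assertion. Near this compact subset, $\Psi$ depends only on the values of $\psi$ near $Z$. In the analytic case $\Psi$ is therefore analytic there, and the second assertion follows.
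\end{proof}

\noindent\emph{Proof of ($i$) in Theorem \ref{main}.} Take $J=J(w)$ and combine Lemma \ref{limit}, Theorem \ref{jumps} and Proposition \ref{zero}. \qed

\subsection{Mechanical systems with prescribed exceptional phases}

Fix a countable set $E\subset\Sone$ of box dimension zero. The next lemma is a variant of the construction of smooth functions with given critical values; compare \cite{BN}.

\begin{lemma}\label{tau}
There is a nondecreasing $C^\infty$ function $\tau:\R\to\R$, with $\tau(y+1)=\tau(y)+1$ and $\tau(y)>y$, such that $\tau^{-1}(t)$ has more than one point if and only if $[t]\in E$.
\end{lemma}

\begin{proof}
If $E$ is empty, take $\tau(y)=y+1$. Otherwise, after a rotation, write $E=\{t_1,t_2,\dots\}\subset[0,1)$ with $t_1=0$. Let $(a_i,b_i)$ be the components of $(0,1)\setminus\overline E$, listed by nonincreasing length $g_i$. Since $\overline E$ has measure zero, $\sum g_i=1$. The points $a_1,\dots,a_i$ of $\overline E$ are $g_i$-separated, so $g_i=O(i^{-k})$ for every $k$.

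Let $\mu$ be the measure on $[0,1)$ that spreads the mass $m_i=ci^{-2}$ uniformly on $(a_i,b_i)$ and puts the mass $cj^{-2}$ at $t_j$, with $c$ chosen to make the total mass one. The intervals $I_i=\big(\mu[0,a_i],\,\mu[0,b_i)\big)$ are disjoint, have lengths $m_i$, and are ordered in the same way as the $(a_i,b_i)$. Take a smooth function $\beta$ with integral one, positive on $(0,1)$ and zero elsewhere. Define $\tau(0)=0$ and
\[
\tau'(y)=\sum_i\frac{g_i}{m_i}\,\beta\Big(\frac{y-\inf I_i}{m_i}\Big)\qquad(0\leq y\leq1),
\]
with $\tau'$ extended periodically. The series converges in every $C^k$ norm, and $\tau(1)=1$.

For $t\in\overline E\cap[0,1)$, the value of $\tau$ on $\big[\mu[0,t),\,\mu[0,t]\big]$ is the total length of the components to the left of $t$, which is $t$. Likewise $\tau$ maps $I_i$ bijectively onto $(a_i,b_i)$. These two kinds of intervals cover $[0,1)$, so $\tau^{-1}(t)$ has length $\mu(\{t\})$ for $t\in[0,1)$. Adding an integer to $\tau$ gives $\tau(y)>y$.
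\end{proof}

Put $v(y)=1/(\tau(y)-y)$. If $\tau^{-1}(t)=[y_-,y_+]$, put $v_\pm(t)=v(y_\pm)$. The functions $v_\pm$ are $1$-periodic, $0<v_-\leq v_+$, and $v_-(t)<v_+(t)$ exactly when $[t]\in E$.

\begin{proposition}\label{circle}
Let $M=\R/4\Z$. There is $V\in C^\infty(M\times\Sone)$ such that $L=\frac12\dot x^2-V(x,t)$ has critical value zero and satisfies {\rm(H)}. Its weak KAM solution $w$ and its solution $u$ with $u(\cdot,0)=0$ have the following properties.
\begin{itemize}
\item[($a$)] $J(w)=E$, and the fibre of $\Gamma_t(w)$ over $x=2$ is $\{-v_+(t),v_+(t)\}$.
\item[($b$)] For $t>0$, the fibre of $K_t(u)$ over $x=2$ is contained in $[-v_-(t),v_-(t)]$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Step 1.} We construct $w$ and $V$. In the $(x,t)$ plane, let $\ell_y$ be the segment from $(1,y)$ to $(2,\tau(y))$. Its speed is $v(y)$. It passes $x=1+\sigma$ at time $(1-\sigma)y+\sigma\tau(y)$, and for $0\leq\sigma<1$ this is a diffeomorphism in $y$. Setting $p=v(y)$ on $\ell_y$ thus defines a smooth function on $[1,2)\times\Sone$. It lies between two positive constants and solves $p_t+pp_x=0$.

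It follows that $\kappa=\frac12\int_0^1p^2\,dt$ does not depend on $x$. The form $p\,dx+(\kappa-\frac12p^2)\,dt$ is closed and has zero period, so it has a smooth Lipschitz primitive $S$ on $[1,2)\times\Sone$. Choose the additive constant so that $S\geq2$. Let $\chi(x)$ be smooth and nondecreasing, equal to $0$ for $x\leq5/4$ and to $1$ for $x\geq3/2$. On $[0,2)\times\Sone$ put
\[
w=(1-\chi)\frac{x^2}2+\chi S,\qquad V=-w_t-\frac12w_x^2.
\]
Since $S\geq x^2/2$, we have $w_x>0$ for $0<x<2$. Moreover $V=-x^2/2$ near $0$, and $V=-\kappa$ on $[3/2,2)$. Extend both functions evenly and continuously to $M\times\Sone$. Then $V$ is $C^\infty$. The function $w$ is Lipschitz, is smooth away from $x=2$, and has a corner at $x=2$ at every time.

\smallskip
\noindent\textbf{Step 2.} We prove (H) and ($a$). The function $w$ solves \eqref{HJ} away from $x=2$, and the integral curves of $\dot x=w_x$ are calibrated. They exist for all past times. Each point $(2,t)$ is the end of one of them, because $\tau$ is onto. Hence $w$ is a weak KAM solution and the critical value is zero.

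By (P2), a calibrated curve avoids $x=2$ at interior times, so it is an integral curve of $\dot x=w_x$. All of these reach $x=2$ in finite time, except $x\equiv0$. The Aubry set is therefore this equilibrium. It is hyperbolic, since $\ddot x=x$ near it.

The sets $K_t(w)$ and $\Gamma_t(w)$ agree away from $x=2$. The fibre of $K_t(w)$ over $2$ is $\{\pm v(y):\tau(y)=t\}$. As $x\uparrow2$, the segment $\ell_y$ through $(x,t)$ satisfies $\tau(y)>t$ and $\tau(y)\to t$, so $y\to y_+$. Hence the fibre of $\Gamma_t(w)$ is $\{\pm v_+(t)\}$. This proves ($a$).

\smallskip
\noindent\textbf{Step 3.} We prove ($b$) by Aubry's crossing argument. Write $\mathbb A$ for the action on $[0,t]$. A curve $\gamma$ calibrated by $u$ with $\gamma(t)=2$ minimizes $\mathbb A$ among all curves with this final point. Replacing $\gamma$ by its distance to $0$ changes neither its action nor its final speed. So we may assume that $\gamma$ takes values in $[0,2]$.

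Let $\eta$ be the curve calibrated by $w$ which ends at $(2,t)$ along $\ell_{y_-}$. Then $0<\eta(0)<2$ and
\[
\mathbb A(\gamma)\leq\mathbb A(\eta),\qquad
w(\eta(0),0)+\mathbb A(\eta)\leq w(\gamma(0),0)+\mathbb A(\gamma).
\]
As $w(\cdot,0)$ is strictly increasing on $[0,2]$, we get $\eta(0)\leq\gamma(0)$. Equality would give $\mathbb A(\eta)=\mathbb A(\gamma)$. Then $\eta$ would be a minimizer with free initial point, and so $\dot\eta(0)=0$, which contradicts $w_x>0$. Thus $\eta(0)<\gamma(0)$.

Two distinct minimizers with the same final point cannot meet at an interior time, since this would produce a minimizer with a corner. Hence $\eta<\gamma\leq2$ on $[0,t)$. It follows that $0\leq\dot\gamma(t)\leq\dot\eta(t)=v_-(t)$.
\end{proof}

\noindent\emph{Proof of ($ii$) in Theorem \ref{main}.} For $d=1$, take $L$ from Proposition \ref{circle}. By ($a$) and Theorem \ref{jumps}, $\E(L,0)\subset E$. Let $[t]\in E$ with $t>0$. By ($b$), every $\Gamma_{n+t}(u)$ meets the compact set $\{2\}\times[-v_-(t),v_-(t)]$. By ($a$), this set is disjoint from $\Gamma_t(w)$. So \eqref{dist} is bounded away from zero.

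For $d>1$, add the pendulum Lagrangians $\frac12\dot x_i^2+1-\cos x_i$, $2\leq i\leq d$. Hypothesis (H) still holds, and the adherences are products. The pendulum factors converge at every phase by Theorem \ref{jumps}, so the exceptional set is unchanged. \qed

\medskip

We note two consequences for the statements in \cite{DMTW}. First, ($b$) is inherited by $\min_{n\leq k\leq2n}u(\cdot,k+t)$, because a curve calibrated by a minimum of solutions is calibrated by one of them. So the phase cannot be frozen in \cite[Theorem 3.1]{DMTW} either, which concerns these operators of Wang and Yan. Second, the proof of \cite[Theorem 1.1($ii$)]{DMTW} passes through the assertion that the spatial graphs of the evolutions for $L_1$ and $L$ approach each other at every phase. Theorem \ref{jumps}($iii$) and Proposition \ref{circle} show that this intermediate assertion can fail.

\section{Proof of Theorem \ref{general}}\label{s5}

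Part ($i$) is contained in Theorem \ref{jumps}. In part ($ii$) we may assume that $E=\{[t_1],[t_2],\dots\}$ is nonempty. We start from a system with one exceptional phase, and let its clock depend on a new variable $z$. This spreads the jump over all phases, and so removes it. We then restore the jump at the chosen phases by means of small conical singularities in $z$.

\subsection{Construction of the Hamiltonian}

Let $V,w,u$ be given by Proposition \ref{circle} for the set $\{[t_1]\}$, and write $v_\pm=v_\pm(t_1)$. Let $M=\R/4\Z\times(\R/2\pi\Z)^2$, with coordinates $(x,z_1,z_2)$ and momenta $(p,q_1,q_2)$.

Choose points $z^j=(z^j_1,1/j)$ with
\[
|z^j_1|<\pi/2,\qquad\sin z^j_1\equiv t_j-t_1\pmod1,
\]
and pairwise disjoint closed discs centred at them. Let $b_j$ be supported in the $j$-th disc, smooth away from $z^j$, and equal to $1-|z-z^j|$ near $z^j$. Then $b_j$ is semiconcave, and $|db_j|^2$ extends smoothly across $z^j$. Put $b=\sum_j\varepsilon_jb_j$. If the numbers $\varepsilon_j>0$ are small and decrease fast enough, then $b$ is semiconcave, $|db|\leq1/4$, and $\frac12|db|^2$ extends to a $C^\infty$ function $B$. The tails of the series have arbitrarily small Lipschitz constants. Hence $\Gamma(b)$ has exactly one point over each $z$ other than the $z^j$.

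Define
\begin{align*}
W(x,z,t)&=w(x,t-\sin z_1)+b(z),\\
U(x,z,t)&=u(x,t+2-\sin z_1)+b(z)\qquad(t>-1/2).
\end{align*}
These functions are locally semiconcave. By Lemma \ref{compact} and periodicity, they have a common Lipschitz constant $R$.

Take a smooth $\phi:\R\to\R$ with $\phi''>0$, $|\phi'|\leq1/2$, and $\phi(r)=r^2/2$ for $|r|\leq1/4$. Consider the equation in $e\in\R$
\begin{equation}\label{implicit}
e+\tfrac12p^2+V(x,t-\sin z_1)+\phi(q_1+e\cos z_1)+\tfrac12q_2^2-B(z)=0.
\end{equation}
The derivative of the left side in $e$ is $1+\phi'\cos z_1\geq1/2$. So \eqref{implicit} has a unique solution $e=-H_0(x,z,p,q,t)$, and $H_0$ is smooth and $1$-periodic in $t$.

Let $\xi=(\xi_0,\xi_1,\xi_2)$ be a variation of $(p,q_1,q_2)$, and let $e'$ be the resulting variation of $e$. Differentiating \eqref{implicit} twice gives
\[
(1+\phi'\cos z_1)\,\partial^2H_0[\xi,\xi]=\xi_0^2+\phi''\cdot(\xi_1+e'\cos z_1)^2+\xi_2^2.
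\]
If the right side vanishes, then the first derivative of \eqref{implicit} gives $e'=0$, and so $\xi=0$. Thus the fibrewise Hessian of $H_0$ is positive definite. It also follows from \eqref{implicit} that $H_0\geq\frac12(p^2+q_2^2)-C$ and that $\partial_tH_0$ is bounded.

Add to $H_0$ a smooth, convex, superlinear function of $q_1$ which vanishes on $[-R,R]$. The resulting Hamiltonian $H$ is superlinear. Its flow is complete, because $\partial_tH$ is bounded. Let $L$ be the corresponding Tonelli Lagrangian.

At a point of differentiability of $W$ or $U$, let $(p,q,e)$ be the differential in $(x,z,t)$. Then $(q_1+e\cos z_1,q_2)=db(z)$. So the first three terms of \eqref{implicit} add up to zero, and so do the last three. By (P1), $W$ and $U$ are solutions for $L$. In particular, the critical value is zero and $W$ is a weak KAM solution. Put $\varphi=U(\cdot,\cdot,0)$. By Lemma \ref{limit}, $u(\cdot,n+\cdot)$ converges to $w$ modulo constants, uniformly for times in $[1,3]$. Hence $\T_n\varphi$ converges uniformly to $W(\cdot,\cdot,0)$ plus a constant.

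\subsection{The exceptional phases}

Write $s=t-\sin z_1$, and replace $q$ by the fibre coordinate
\[
r=q-\big(\tfrac12p^2+V(x,s)\big)(\cos z_1,0).
\]
This change of coordinates is continuous and periodic in $t$. In the variables $(x,s,z)$, both $W$ and $U$ are sums of a function of $(x,s)$ and a function of $z$. The description of $K_t$ by limits of differentials therefore gives
\begin{equation}\label{product}
\begin{aligned}
K_t(W)&=\{(x,p)\in K_s(w),\ (z,r)\in\Gamma(b)\},\\
K_t(U)&=\{(x,p)\in K_{s+2}(u),\ (z,r)\in\Gamma(b)\}.
\end{aligned}
\end{equation}
We use Lemma \ref{sides} throughout: $\Gamma_t$ is the set of limits of points of $K_{t'}$ as $t'\downarrow t$.

\smallskip
\noindent\textbf{Step 1.} Let $[t]\notin E$, and take a point $(x,z,p,r)$ of $K_t(W)$. We show that it lies in $\Gamma_t(W)$.

If $[s]\neq[t_1]$, then $(x,p)\in K_s(w)=\Gamma_s(w)$. So $(x,p)$ is a limit of points of $K_{s'}(w)$ with $s'\downarrow s$. We keep $(z,r)$ fixed and apply \eqref{product}.

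If $[s]=[t_1]$, then $z$ is none of the $z^j$ and $\sin z_1\neq\pm1$, because otherwise $[t]\in E$. Choose $z'\to z$ with $\sin z_1'>\sin z_1$, and choose $r'$ with $(z',r')\in\Gamma(b)$. Then $r'\to r$, since $\Gamma(b)$ has one point over $z$. By \eqref{product}, the point $(x,z',p,r')$ lies in $K_{t'}(W)$ for $t'=s+\sin z_1'$, and $t'\downarrow t$.

Thus $[t]\notin J(W)$. By Theorem \ref{jumps}, $\E(L,\varphi)\subset E$.

\smallskip
\noindent\textbf{Step 2.} Let $t>0$ with $[t]=[t_j]$. Put $s=t-\sin z^j_1$, so that $[s]=[t_1]$. In the coordinates attached to this phase, consider the compact set
\[
\Sigma=\{x=2,\ |p|\leq v_-,\ z=z^j,\ r=(\varepsilon_j,0)\}.
\]
Near $z^j$, the set $\Gamma(b)$ consists of the points $(z^j-\delta\omega,\varepsilon_j\omega)$ with $|\omega|=1$ and $\delta\geq0$. Those close to $(z^j,(\varepsilon_j,0))$ have $z_1\leq z^j_1$.

Suppose that points $(x',z',p',r')\in K_{t'}(W)$ converge to a point of $\Sigma$ as $t'\downarrow t$. Then eventually $\sin z_1'\leq\sin z^j_1$, so $t'-\sin z_1'$ tends to $s$ strictly from above. The limit $(2,p)$ of $(x',p')$ then lies in $\Gamma_s(w)$. Proposition \ref{circle}($a$) gives $|p|=v_+>v_-$, a contradiction. Hence $\Sigma\cap\Gamma_t(W)=\emptyset$.

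On the other hand, fix $n\geq0$. By Proposition \ref{circle}($b$), the set $\Gamma_{s+n+2}(u)$ contains a point $(2,p)$ with $|p|\leq v_-$. This point is a limit of points of $K_{s'}(u)$ with $s'\downarrow s+n+2$. Keeping $(z,r)=(z^j,(\varepsilon_j,0))$ fixed in \eqref{product}, we see that $\Gamma_{t+n}(U)$ meets $\Sigma$. So \eqref{dist} is at least $\operatorname{dist}(\Sigma,\Gamma_t(W))>0$ for every $n$, and $\E(L,\varphi)=E$. \qed

\section{Second-order coupled oscillators}\label{s6}

Consider $N\geq2$ oscillators with zero natural frequencies,
\[
\ddot\theta_i=\sum_{j=1}^Na_{ij}(t)\sin(\theta_j-\theta_i),
\]
where the couplings are symmetric, smooth and bounded. These are the Euler-Lagrange equations of the Tonelli Lagrangian
\[
L_1=\frac12|\dot\theta|^2+\sum_{i<j}a_{ij}(t)\big(1+\cos(\theta_i-\theta_j)\big)
\]
on $M=(\R/2\pi\Z)^N$. The system is invariant under a common rotation of the angles, so its periodic limit cannot satisfy (H). Theorem \ref{jumps} still applies. The next result covers the example of \cite[Section 5]{DMTW} with three oscillators, one of which is gradually decoupled, when the natural frequencies vanish and the remaining coupling is positive.

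\begin{theorem}\label{kuramoto}
Suppose that, in $C^2$ on compact sets, $a_{12}(\cdot+n)$ converges to a smooth $1$-periodic function $a>0$, and $a_{ij}(\cdot+n)\to0$ for all other pairs $i<j$. Then, for every $\varphi\in C(M,\R)$, the sequence $\T_n\varphi$ converges uniformly and $\E(L_1,\varphi)=\emptyset$.
\end{theorem}

\begin{proof}
Put $x=\theta_1-\theta_2$. The limit Lagrangian $L=\frac12|\dot\theta|^2+2a(t)\cos^2(x/2)$ is nonnegative. It vanishes exactly at the rest points on the connected torus $\mathcal A=\{x=\pi\}$. These rest points form the Aubry set, and $h=0$ on $\mathcal A\times\mathcal A$. So Lemma \ref{limit} applies, and the limit $w$ vanishes on $\mathcal A\times\Sone$. By Theorem \ref{jumps}, it remains to prove that $J(w)=\emptyset$.

A curve calibrated on $(-\infty,t]$ has finite action and bounded speed. Hence it approaches $\mathcal A$ in the past, and the conserved quantities $\dot\theta_1+\dot\theta_2,\dot\theta_3,\dots,\dot\theta_N$ vanish along it. If it ends at $\theta$, then its component $x$ minimizes
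\[
\int_{-\infty}^t\Big(\frac14\dot x^2+2a(s)\cos^2\frac x2\Big)\,ds
\]
among Lipschitz curves with $\cos x(t)=\cos(\theta_1-\theta_2)$ and $\cos x(s)\to-1$ as $s\to-\infty$. The minimum is $w(\theta,t)$. If $\theta\in\mathcal A$, the curve is therefore constant.

Let $\theta\notin\mathcal A$, and let $x_0,x_1$ come from two calibrated curves ending at $(\theta,t)$, lifted to $\R$ so that $x_0(t)=x_1(t)$. We use the convexity argument of Benguria, Brezis and Lieb \cite{BBL}. Put
\[
\alpha=\tfrac1{\sqrt2}\big(\cos\tfrac{x_0}2,\cos\tfrac{x_1}2\big),\qquad
\beta=\tfrac1{\sqrt2}\big(\sin\tfrac{x_0}2,\sin\tfrac{x_1}2\big),
\]
and define a competitor $x$ with values in $[0,\pi]$ by $(\cos\frac x2,\sin\frac x2)=(|\alpha|,|\beta|)$. Its potential term is the mean of those of $x_0$ and $x_1$. Moreover,
\[
\tfrac14\dot x^2=(|\alpha|')^2+(|\beta|')^2\leq|\dot\alpha|^2+|\dot\beta|^2=\tfrac18(\dot x_0^2+\dot x_1^2).
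\]
By minimality, equality holds almost everywhere. Since $\alpha(t)\neq0$, the direction of $\alpha$ is constant near $t$. So $\cos\frac{x_0}2=\cos\frac{x_1}2$ near $t$, which gives $|\dot x_0(t)|=|\dot x_1(t)|$.

Thus each fibre of $K_t(w)$ has at most two points. By (P2) they are superdifferentials of $w(\cdot,t)$. By semiconcavity, the superdifferential is the convex hull of the fibre of $\Gamma_t(w)$; see \cite{CS}. Since $\Gamma_t(w)\subset K_t(w)$, the two fibres coincide.
\end{proof}

\end{document}
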